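# The time complexity of confidence-constrained joint sparsity recovery under Poisson noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the running time needed to recover a common sparsity pattern from Poisson counts. Chunikhina, Raich and Nguyen showed that confidence-constrained minimization finds the $s$ nonzero rows among $K$, provided that the rows are strong enough and the nonnegative mixing matrices have restricted isometry constant $\delta_{2s}<1$. Exhaustive search implements their method in time $K^{s+O(1)}$. We prove that this exponent is optimal up to a constant factor, assuming the randomized Exponential Time Hypothesis. There is a constant $c>0$ such that, for every large $s$, no algorithm running in time $O(K^{cs})$ can name even one nonzero row with probability $K^{-c}$. The hard instances satisfy the hypotheses of both the least squares and the maximum likelihood recovery theorems, with $\delta_{2s}=1-1/(12s)$ independent of the dimensions.

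## I. Introduction

### A. Background

In the multiple measurement vector problem, several signals share a support that must be found from underdetermined linear measurements [2]. In photon-limited applications the signals and matrices are nonnegative, and the observations are Poisson counts. Error bounds and minimax rates for sparse Poisson models were obtained in [3]–[6].

Chunikhina, Raich and Nguyen [1] estimate the support by the row sparsest matrix in a least squares (LS) or maximum likelihood (ML) confidence set. Their exact recovery theorems allow any restricted isometry constant $\delta_{2s}<1$. For computation they use an $\ell_{1,2}$ relaxation, and they ask when it agrees with the combinatorial problem. For a single measurement vector, convex recovery is stable when $\delta_{2s}<\sqrt2-1$; this is the bound $1/\sqrt2$ of [7] in the convention (1) below. This leaves open how much time the guarantees of [1] require over their full range.

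Sparse regression with an arbitrary matrix is NP-hard [8] and hard to approximate [9], also for nonnegative systems [10]. Gupte and Vaikuntanathan [11] give conditional lower bounds that match exhaustive search. These results do not promise the restricted isometry property (RIP). Lower bounds involving the conditioning of the matrix concern prediction error [12], [13] or the sparsity of an approximate minimizer [14]. Certifying RIP [15] is a different task from decoding when RIP is promised.

Hardness under a promise usually requires a reduction with a gap. For parameterized gap problems, exponents linear in the parameter are known under the stronger Gap-ETH [16]. The reductions [17], [18] from the Exponential Time Hypothesis (ETH) lose a growing factor in the exponent, and they do not produce RIP matrices. We know of no published $K^{\Omega(s)}$ lower bound under ETH for recovery with an RIP promise.

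### B. Our contributions

We obtain the following results: 1) we reduce satisfiability to Poisson recovery with nonnegative RIP matrices, so that $n$ variables yield $\log K=O(n/s)$; 2) we deduce that, under randomized ETH, the best exponent for exact recovery under the hypotheses of [1] is $\Theta(s)$, with no logarithmic loss; 3) we show that the lower bound already holds for finding one row with polynomially small probability; and 4) we show that the exponent must grow at least like $1/(1-\delta_{2s})$.

Several tools come from earlier work. The use of algebraic geometry codes to arithmetize without logarithmic loss follows [19], [20]. The consistency argument adapts the plane test of Raz and Safra [21]. Subspace designs were introduced in [22], and Brakensiek, Chen, Dhar and Zhang [23] combined them with a Brascamp–Lieb inequality [24]. The passage from expansion to an $\ell_1$ inequality follows [25]. Random thinning resembles lattice sparsification [26]. The main new step is Proposition 3, which shows that the obstructions to RIP have very small rank and can therefore be removed cheaply.

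### C. Notations

- We write $[m]=\{1,\dots,m\}$, and $x_i$ is the $i$-th column of $X$.
- $\mathrm{RSupp}(X)$ is the set of nonzero rows of $X$, and $\|X\|_{R^0}$ is its size. The smallest Euclidean norm of a nonzero row is $\gamma(X)$.
- As in [1], $A$ satisfies RIP with constant $\delta_{2s}$ if every $v$ with at most $2s$ nonzero entries obeys
$$(1-\delta_{2s})\|v\|_2\le\|Av\|_2\le(1+\delta_{2s})\|v\|_2.\tag{1}$$
- $\mathrm{Ent}$ is Shannon entropy in bits.
- Lines and planes in a product set $\mathcal I^3$ are always parallel to the axes.
- Constant factors in $O(\cdot)$ may depend on the fixed parameters, including $s$. Constants in exponents do not depend on $s$.

## II. Problem formulation: recovery under the exact recovery conditions

Let $\tilde X\in\mathbb R_+^{K\times N}$ have $s$ nonzero rows, and let $A_1,\dots,A_N\in\mathbb R_+^{M\times K}$. We observe the matrix $Y$ of independent counts
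$$y_i(j)\sim\mathrm{Poisson}\big((A_i\tilde x_i)(j)\big).$$
The estimators of [1] minimize $\|X\|_{R^0}$ over $X\ge0$, subject to a bound $\epsilon_{LS}$ on the squared error or a bound $\epsilon_{ML}$ on the I-divergence. At error level $p$, these radii satisfy
$$\epsilon_{LS}\le C_p(\psi+1),\qquad \epsilon_{ML}\le C_pMN,\qquad \psi=\sum_i\|y_i\|_1,$$
where $C_p$ depends only on $p$. Theorems 1 and 2 of [1] assert exact recovery when $\gamma(\tilde X)$ exceeds, respectively,
$$\frac{2\sqrt{\epsilon_{LS}}}{1-\delta_{2s}}
\quad\text{and}\quad
\frac{2}{1-\delta_{2s}}\Bigg(\sum_i\Big[2\sqrt{2\epsilon_{ML}\|y_i\|_1}+\|y_i\|_1G\Big(\frac{2\epsilon_{ML}}{\|y_i\|_1}\Big)\Big]^2\Bigg)^{1/2}.\tag{2}$$
Here $G(z)=(1+\sqrt{2z})\big(z+\ln(1+\sqrt{2z})-\sqrt{2z}\big)/\sqrt{2z}$.

**Definition 1.** Fix $s$, $N$ and $p\in(0,1/2)$. An instance $(A_1,\dots,A_N,\tilde X)$ is *admissible* if:

- the $A_i$ are nonnegative, pairwise distinct and of rank $M$, with $N\le M\le\sqrt K$;
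- every $A_i$ satisfies (1) with $\delta_{2s}=1-1/(12s)$;
- the columns of $\tilde X\ge0$ have the same support, of size $s$;
- with probability at least $1-p$, $\gamma(\tilde X)$ exceeds both quantities in (2);
- all entries are ratios of integers bounded by $K^3$.

An algorithm receives the $A_i$ and $Y$. On an admissible instance, it can test every support of size at most $s$ by nonnegative least squares. This takes time $K^{s+O(1)}$, and by [1, Theorem 1] it returns $\mathrm{RSupp}(\tilde X)$ with probability at least $1-2p$. We ask whether an exponent $o(s)$ is possible, even if only one element of $\mathrm{RSupp}(\tilde X)$ is wanted.

## III. Hardness background

This section states the external results that we use and explains the main obstacle.

### A. Uniquely satisfiable formulas

*Randomized ETH* says that, for some $\varepsilon_0>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{\varepsilon_0n})$. Call a CNF formula *regular* if its clauses have one to three literals and every variable occurs in exactly three clauses.

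**Fact 1.** *Under randomized ETH there is $\varepsilon\in(0,1)$ such that no randomized algorithm running in time $O(2^{\varepsilon n})$ finds, with probability at least $1/2$, the solution of every uniquely satisfiable regular formula on $n$ variables.*

This is a standard consequence of two theorems. By [28], if 3-SAT with at most one solution has $O(2^{\varepsilon n})$ randomized algorithms for every $\varepsilon>0$, then so does 3-SAT. By [29], for every $\varepsilon'>0$ one can write the solution set of a 3-CNF, in time $2^{\varepsilon'n}\mathrm{poly}(n)$, as a union of at most $2^{\varepsilon'n}$ solution sets of 3-CNFs with $O_{\varepsilon'}(n)$ clauses. In each of these formulas, give every occurrence of a variable its own copy, join the copies by a cycle of implications, and add tautologies as needed. The result is regular, has $O_{\varepsilon'}(n)$ variables, and is uniquely satisfiable if the formula was.

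### B. Curves with many points

**Fact 2** ([30, Chapters 1 and 7]). *For a square prime power $q$, there are curves over $\mathbb F_q$ of genus $g\to\infty$ with $(\sqrt q-1+o(1))g$ rational points. Fix a rational point $\infty$, and let $\mathcal L(m)$ be the space of functions whose only possible pole is at $\infty$, of order at most $m$. Then:*

- *$\dim\mathcal L(m)\le m+1$, and a nonzero element of $\mathcal L(m)$ has at most $m$ zeros;*
- *$\mathcal L(m)\mathcal L(m')\subseteq\mathcal L(m+m')$;*
- *if $m\ge d+2g-1$, elements of $\mathcal L(m)$ take arbitrary prescribed values at any $d$ other rational points.*

### C. An entropy inequality

**Fact 3** ([24]; in this form [23, Theorem 1.8]). *Let $\pi_1,\dots,\pi_m$ be linear maps on a finite-dimensional space $W$ over $\mathbb F_q$, and let $0\le\rho<m$. Suppose that $\sum_j\dim(U\cap\ker\pi_j)\le\rho\dim U$ for all subspaces $U\subseteq W$. Then every $W$-valued random variable $\xi$ satisfies*
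$$\sum_j\mathrm{Ent}(\xi\mid\pi_j\xi)\le\rho\,\mathrm{Ent}(\xi).$$

This is the cited theorem with all weights equal to $1/(m-\rho)$.

### D. Discussion

Our columns will represent local views of an encoded assignment, and our rows will compare pairs of views. RIP requires more than a unique solution: *every* set of $2s$ columns must be well conditioned.

Linear encodings create a specific obstruction. Suppose that $v_1,\dots,v_k$ are independent views and that each comparison annihilates one of them. Then the alternating sum of the columns indexed by a cube with directions $v_1,\dots,v_k$ is zero. An exponent linear in $s$ calls for an encoding of constant rate, and such encodings have cubes with $k$ bounded independently of $s$. We remove these and all similar obstructions by deleting columns at random.

## IV. From formulas to mixing matrices

Fix a multiple $\Gamma\ge10^5$ of $8$ and an integer $s\ge\Gamma$. The parameters in Table I stay fixed as $n\to\infty$. Throughout, the input is a uniquely satisfiable regular formula on $n$ variables, with $n$ sufficiently large.

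*Table I. Parameters of the construction*

| Symbol | Value |
|---|---|
| $r$ | $\lfloor s/\Gamma\rfloor$, so that $s/(2\Gamma)\le r\le s/\Gamma$ |
| $q$ | the power of $4$ with $120\Gamma\le\sqrt q<240\Gamma$ |
| $\eta$ | $4e^{-\Gamma/6400}$ |
| $\mu$ | $10^6\,\Gamma\log_2(240\Gamma)$ |

### A. The code

**Proposition 1** (A multiplicative subspace design). *There are integers $f$ and $d\ge rf/14$, a set $\mathcal I=H\sqcup B_1\sqcup\dots\sqcup B_{2s}$ with $|H|=d$ and $|B_b|=2f$, subsets $B_b^\circ\subset B_b$, and a subspace $V\subseteq\mathbb F_q^{\mathcal I}$ of dimension at most $rf$, with the following properties.*

*(a) A nonzero element of $V$ vanishes on $B_b^\circ$ for fewer than $r$ indices $b$.*

*(b) There are $\varphi_h\in V$, $h\in H$, with $\varphi_h(h')=\mathbf 1\{h=h'\}$ for $h'\in H$. Every polynomial of degree at most $4$ in the $\varphi_h$ agrees on $H\cup\bigcup_bB_b^\circ$ with an element of $V$.*

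*(c) Every subspace $W\subseteq V$ of dimension at most $3s$ satisfies*
$$\sum_b\dim\{v\in W:v|_{B_b}=0\}\le4r\dim W.$$

This finite object does not depend on $n$, so it can be built into the reduction.

### B. Labels

**Storing the assignment.** Give every clause an independent uniform *group* in $H$. The *cell* of a variable is the triple of groups of its three clauses, taken in a fixed order. A variable shares a clause with at most six others, so the number of variables in a cell has mean $n/d^3$ and variance at most $7n/d^3$. By Chebyshev's inequality, with probability at least $1-7d^6/n$, every cell receives at most $L=\lceil2n/d^3\rceil$ variables. Fix such a choice.

An assignment is stored as an array $P:H^3\to\mathbb F_q^L$. Each variable occupies one slot of its cell, and unused slots are zero. Write
$$\Pi(\alpha)=\big(P(\alpha,h,h'),\,P(h,\alpha,h'),\,P(h,h',\alpha)\big)_{h,h'\in H}.$$
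For each $g\in H$, impose these equations on $\Pi(g)$:

- for each slot $z$ in $\{g\}\times H^2$, the equation $z^2-z=0$ if it is used and $z=0$ otherwise;
- for each clause of group $g$, the product equation of degree at most $3$ expressing that clause.

There are at most $3Ld^2$ such clauses, since a slot and an axis determine a clause. Pad the list with zero polynomials and write it as $R_{g,j}(\Pi(g))=0$, for $j\in[4L]\times H^2$. Exactly one array satisfies all these equations.

**Encoding.** Let $\Phi=\operatorname{span}\{\varphi_h\}$ and $V_0=\{v\in V:v|_H=0\}$. Let $\mathcal W$ be the space of functions $\Theta=(P,Q)$ on $\mathcal I^3$ with
$$P\in(\Phi\otimes\Phi\otimes\Phi)^L,\qquad Q\in(V_0\otimes\Phi\otimes\Phi)^{4L}.$$
Every array on $H^3$ extends to exactly one such $P$. For $j=(k,h,h')$, put $Q[j](\alpha)=Q_k(\alpha,h,h')$. The functions $Q[j]\in V_0$ can be chosen freely, and they determine $Q$.

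For $b\in[2s]$, let $\Omega_b$ be the set of triples with at least one coordinate in $B_b$. A *label at position $b$* is the restriction of an element of $\mathcal W$ to $\Omega_b$. It is *valid* if
$$Q[j](\alpha)=\sum_{g\in H}\varphi_g(\alpha)R_{g,j}(\Pi(\alpha))\qquad\text{for all $j$ and all }\alpha\in B_b^\circ.\tag{3}$$
This condition involves only values on $\Omega_b$.

The set $\Omega_b$ is a union of $6f$ planes. On each plane, each of the $5L$ components lies in $V\otimes V$. Hence the labels at a position form a vector space with at most $2^\ell$ elements, where
$$\ell=30fL(rf)^2\log_2q\le 90\cdot14^3\,\frac nr\log_2q\le\frac{\mu n}{s}.\tag{4}$$

### C. Thinning

**Definition 2.** Let $b\ne b'$.

- Labels at $b$ and $b'$ are *consistent* if they agree on $\Omega_b\cap\Omega_{b'}$.
- Two distinct labels at $b$ *collide at $b'$* if they agree on $\Omega_b\cap\Omega_{b'}$.
- A *core* is a nonempty set $T$ of at most $2s+1$ labels at one position such that, for each $\sigma\in T$, there are at least $s/100$ positions at which $\sigma$ collides with some member of $T$.

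Keep each valid label independently with probability $\beta=2^{-\lceil4\eta\ell\rceil}$.

### D. The matrices

Let $J\subset[2s]$ have size $s$. For each pair $e=\{b<b'\}\subset J$, name the possible restrictions to $\Omega_b\cap\Omega_{b'}$ by distinct strings $v\in\mathbb F_2^\ell$. A label at $b$ or $b'$ with restriction $v$ has the *port* $(e,v)$. Each label at a position in $J$ thus has $s-1$ ports.

Define a $0/1$ matrix $C$ whose columns are the kept labels at positions in $J$. Its rows are the triples $(e,\chi,t)$ with $\chi\in\mathbb F_2^\ell$ and $t\in\mathbb F_2$. The entry for a label with port $(e,v)$ is
$$\mathbf 1\{\chi\cdot v=t\}\ \text{ at position }b,\qquad \mathbf 1\{\chi\cdot v\ne t\}\ \text{ at position }b'.$$
Labels at other positions have entry zero. There are $M_0=s(s-1)2^\ell$ rows, and each column has $\omega=(s-1)2^\ell$ ones.

It remains to meet the rank and shape conventions of [1]. Let $a$ be the least power of $4$ with $a\ge M_0$. Let $D$ be DeVore's $a^2\times a^5$ matrix [27], whose columns are the indicators of the graphs of polynomials of degree at most $4$ over $\mathbb F_a$, divided by $\sqrt a$. Let $E=[\,\mathrm{Id}_{M_0}\ \ 0\,]$ have $a^5$ columns, and put $u=\lceil\sqrt{2s\omega}\,\rceil$. Set
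$$A_i=\begin{pmatrix}C/u&0&E/(132si)\\0&\mathrm{Id}_{a^2}&D\end{pmatrix},\qquad i\in[N].\tag{5}$$
Then $M\le2a^2$ and $a^5\le K\le2a^5=O(2^{5\ell})$.

## V. Running time of exact recovery: Theoretical guarantees

We state four propositions about the construction and then the main theorem. All proofs are in the Appendix.

**Proposition 2** (Consistent labels determine the solution). *There is $\Theta^*\in\mathcal W$ that stores the satisfying assignment and whose $2s$ restrictions are valid. Call these labels true and all others false.*

*(a) Any $r$ valid, pairwise consistent labels at distinct positions are true, and $\Theta^*$ is their only common extension in $\mathcal W$.*

*(b) If two labels at distinct positions are inconsistent, then fewer than $r$ other positions have a label consistent with both.*

Recovering the assignment therefore amounts to finding $r$ true labels.

**Proposition 3** (Cores have small rank). *Every core $T$ satisfies $\dim\operatorname{span}T\le\eta|T|$. Let $\mathcal E$ be the event that all true labels are kept and no core is entirely kept. For large $n$, we have $\mathbb P(\mathcal E)\ge\beta^{2s}/2$.*

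The cost of thinning is about $2^{8\eta\mu n}$ repetitions. Since $\eta$ decays exponentially in $\Gamma$ and $\mu=O(\Gamma\log\Gamma)$, the coefficient $8\eta\mu$ can be made arbitrarily small, independently of $s$.

**Proposition 4** (Expansion of false labels). *Suppose $\mathcal E$ holds, and fix $J$. Let $S$ be the set of true labels at positions in $J$, and let $T$ be a set of at most $2s$ kept false labels at positions in $J$. Call a pair $(\sigma,\text{port of }\sigma)$ with $\sigma\in T$ shared if another label of $T\cup S$ has that port. Then at most $(s-1)|T|/5$ pairs are shared.*

The false labels thus behave like the vertices of an expander, although the true labels share all of their ports.

**Proposition 5** (Admissibility). *Suppose $\mathcal E$ holds, and fix $J$. Let every column of $\tilde X$ equal $uK^2\mathbf 1_S$, where $\mathbf 1_S$ is the indicator of the true labels. For large $n$, this signal and the matrices (5) form an admissible instance. The vector $A_i\tilde x_i$ equals $K^2$ on the first $M_0$ rows and zero elsewhere.*

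The law of the counts is known in advance, so the reduction can sample them without knowing the solution.

**Theorem 1** (Optimal exponent for LS and ML recovery). *Assume randomized ETH. There are constants $c>0$ and $s_0$ such that the following holds for all fixed $s\ge s_0$, $N\ge1$ and $p\in(0,1/2)$. No randomized algorithm running in time $O(K^{cs})$ outputs an element of $\mathrm{RSupp}(\tilde X)$ with probability at least $K^{-c}$ on every admissible instance with $K$ sufficiently large.*

Together with exhaustive search, this places the best exponent between $cs$ and $s+O(1)$. In particular, no polynomial-time relaxation, followed by any polynomial-time rounding, inherits the guarantees of [1].

**Corollary 1** (Dependence on the isometry constant). *Assume randomized ETH. For every $\delta<1$ sufficiently close to $1$, no algorithm running in time $O\big(K^{c/(24(1-\delta))}\big)$ attains the exact recovery guarantees of [1] on all instances with $\delta_{2s}\le\delta$.*

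This follows by taking $s=\lfloor1/(12(1-\delta))\rfloor$ in Theorem 1.

A polynomially small value of $1-\delta_{2s}$ is typical of dense nonnegative matrices. If $2s$ unit columns have pairwise inner products at least $1/2$, their sum has squared norm at least $2s^2$. Every rescaling that satisfies (1) then has $1-\delta_{2s}\le2/\sqrt s$. The normalized Bernoulli columns used in the simulations of [1] have inner products near $0.7$.

## VI. Conclusion

We determined the time complexity of exact recovery under the hypotheses of [1], up to a constant factor in the exponent and assuming randomized ETH. Nonnegativity, restricted isometry and high intensity make the support identifiable, but finding even one of its rows can still take time $K^{\Omega(s)}$.

The result concerns worst-case matrices, and we have not optimized $c$. Our isometry constant tends to $1$ with $s$. The theorem does not settle whether nonnegative matrices allow polynomial-time recovery for each fixed $\delta_{2s}<1$. It shows that the degree of any such polynomial must be $\Omega(1/(1-\delta_{2s}))$.

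## VII. Appendix

### A. Proof of Proposition 1

Since $\sqrt q-1>112\Gamma$, Fact 2 gives curves with an arbitrarily large number $m$ of rational points and genus at most $m/(112\Gamma)$. Put $f=\lfloor m/(3s)\rfloor$ and $d=\lfloor rf/13\rfloor$. For large $m$,
$$f\ge\max\{6s,\ m/(4s)\},\qquad d\ge rf/14\ge m/(112\Gamma).$$
So the genus is at most $d$. As $2sf+d+1\le m$, we can choose disjoint sets of rational points $\{\infty\}$, $H$ and $B_b^\circ$, with $|H|=d$ and $|B_b^\circ|=f$.

Take $V=\mathcal L(12d)$. Since $12d<rf$, the dimension bound and (a) hold. Choose the $\varphi_h$ in $\mathcal L(3d)$ by interpolation. This gives (b).

The remaining $f$ coordinates of $B_b$ are the outputs of a uniformly random linear map $\pi_b:V\to\mathbb F_q^f$, chosen independently for each $b$. Fix $W$ of dimension $k$ with $1\le k\le3s$. A union bound over its $j$-dimensional subspaces gives
$$\mathbb P\big(\dim(W\cap\ker\pi_b)\ge j\big)\le q^{jk-jf}\le q^{-jf/2}.$$
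There are at most $q^{rfk}$ choices of $W$, and at most $(k+1)^{2s}\le q^{sk}$ sequences of intersection dimensions. Hence (c) fails with probability at most
$$\sum_{k\ge1}q^{rfk+sk-2rfk}<1.\qquad\blacksquare$$

### B. Proof of Proposition 2

For any $P$, each entry of $\Pi(\alpha)$ belongs to $\Phi$ as a function of $\alpha$. By Proposition 1(b), the right side of (3) agrees on $H\cup\bigcup_bB_b^\circ$ with some $v_j\in V$. This element is unique by Proposition 1(a), and $v_j(g)=R_{g,j}(\Pi(g))$ for $g\in H$.

If $P=P^*$ stores the satisfying assignment, then every $v_j$ lies in $V_0$. Setting $Q^*[j]=v_j$ defines $\Theta^*$, and all its restrictions are valid.

*Part (a).* Let $B$ be the union of the $r$ blocks in question. Restriction to $B$ is injective on $V$. By consistency, the labels define one function on $B^3$.

Every line of $B^3$ lies in the domain of one of the labels. Thus, in each component, every line belongs to the restriction to $B$ of the appropriate factor, $\Phi$ or $V_0$. An array whose lines lie in the respective factors belongs to their tensor product. The function on $B^3$ therefore extends to a unique $\Theta\in\mathcal W$.

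Consider one of the labels and one of the planes that make up its domain. On this plane, the components of the label and of $\Theta$ lie in $V\otimes V$ and agree on $B^2$. They therefore agree on the whole plane. So all $r$ labels are restrictions of $\Theta$.

By validity, $Q[j]-v_j$ vanishes on $r$ sets $B_b^\circ$. Hence $v_j=Q[j]\in V_0$, and all the equations $R_{g,j}(\Pi(g))=0$ hold. It follows that $P=P^*$, and then $Q=Q^*$.

*Part (b).* The set $\Omega_b\cap\Omega_{b'}$ is a union of lines. On one of them, some component of the difference of the two labels is a nonzero $v\in V$. A label at $b''$ consistent with both forces $v|_{B_{b''}}=0$. Now apply Proposition 1(a). $\blacksquare$

### C. Proof of Proposition 3

Fix a position $b$. For $b'\ne b$, let $\mathcal N_{b'}$ be the space of labels at $b$ that vanish on $\Omega_b\cap\Omega_{b'}$. Two distinct labels collide at $b'$ exactly when their difference lies in $\mathcal N_{b'}$.

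#### 1) Auxiliary lemmas

**Lemma 1.** *Every space $W$ of labels at $b$ with $\dim W\le3s$ satisfies*
$$\sum_{b'\ne b}\dim(W\cap\mathcal N_{b'})\le4r\dim W.$$

*Proof.* We use induction on $\dim W$. If $W\ne0$, choose a component and a line contained in $\Omega_b$ for which the restriction map $\rho:W\to V$ is nonzero. It sends $W\cap\mathcal N_{b'}$ to functions vanishing on $B_{b'}$. Hence
$$\dim(W\cap\mathcal N_{b'})\le\dim\{v\in\rho W:v|_{B_{b'}}=0\}+\dim(\ker\rho\cap\mathcal N_{b'}).$$
Sum over $b'$. Apply Proposition 1(c) to $\rho W$ and the induction hypothesis to $\ker\rho$. $\square$

**Lemma 2.** *Every nonempty set $Z$ of at most $3s$ labels at $b$ has a member that collides with other members at no more than $4r\log_2|Z|$ positions.*

*Proof.* Let $\xi$ be uniform on $Z$. Then $\mathrm{Ent}(\xi\mid\xi+\mathcal N_{b'})$ is at least the fraction of members that collide at $b'$ with another member. By Lemma 1 and Fact 3, these entropies sum to at most $4r\log_2|Z|$. Average over the members. $\square$

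#### 2) Proof of Proposition 3

*The rank bound.* Let $T$ be a core at $b$. Put $W=\operatorname{span}T$, $t=\dim W$ and $z=2^{\Gamma/800}$. Draw positions $b_1,b_2,\dots$ independently and uniformly from $[2s]\setminus\{b\}$. Define
$$U_0=0,\qquad U_{i+1}=U_i+(W\cap\mathcal N_{b_{i+1}}).$$
Let $\nu_i$ be the number of classes of $T$ modulo $U_i$.

Consider a class $Z$ with $|Z|\le z$. By Lemma 2, some $\sigma\in Z$ collides inside $Z$ at no more than $4r\Gamma/800\le s/200$ positions. Since $T$ is a core, $\sigma$ collides with a member of $T\setminus Z$ at $s/200$ or more positions. Thus $Z$ merges with another class at the next step with probability at least $1/400$.

At most $|T|/z$ classes have more than $z$ elements. The number of classes drops by at least half the number of classes that merge. Therefore
$$\mathbb E\,\nu_{i+1}-\frac{|T|}{z}\le\Big(1-\frac1{800}\Big)\Big(\mathbb E\,\nu_i-\frac{|T|}{z}\Big).$$
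After $k=\Gamma/8$ steps,
$$\mathbb E\,\nu_k\le|T|\big(z^{-1}+e^{-\Gamma/6400}\big)\le\eta|T|/2.$$
Lemma 1 also gives
$$\mathbb E\dim U_k\le\frac{4rkt}{2s-1}\le\frac t2.$$
The space $W$ is spanned by $U_k$ and one representative of each class, so $t\le\nu_k+\dim U_k$. Taking expectations yields $t\le\eta|T|$.

*The probability bound.* All true labels are kept with probability $\beta^{2s}$. Condition on this event.

A core of size $j$ can be specified by its position, $\lfloor\eta j\rfloor$ spanning labels, and the coefficients of its members. Since $j\le2s+1$, there are $O(2^{\eta j\ell})$ such cores. Each contains at most one true label, and $j\ge2$. So each is entirely kept with conditional probability at most $\beta^{j-1}\le2^{-2\eta j\ell}$.

The expected number of kept cores is therefore $O(2^{-2\eta\ell})$, which tends to zero as $n\to\infty$. $\blacksquare$

### D. Proof of Proposition 4

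Let $T_b$ be the part of $T$ at position $b$, and let $\sigma_b^*$ be the true label there. For $\sigma\in T_b$, write $(\sigma,b')$ for the pair formed with its port on $\{b,b'\}$. Call this pair *local* if $\sigma$ collides at $b'$ with a member of $T_b\cup\{\sigma_b^*\}$. A pair whose port belongs to a true label is local, because $\sigma_b^*$ and $\sigma_{b'}^*$ have the same port on $\{b,b'\}$.

*Local pairs.* No subset of $T_b\cup\{\sigma_b^*\}$ is a core. We can therefore remove its members one at a time, each colliding with the remaining members at fewer than $s/100$ positions. A class of $j\ge2$ labels that collide at $b'$ is counted $j-1\ge j/2$ times in this process. So the number of local pairs is at most
$$\sum_{b:\,T_b\ne\emptyset}\frac{2s}{100}(|T_b|+1)\le\frac{s|T|}{25}.$$

*Other shared pairs.* Form a graph on $T$ by joining consistent labels $\sigma\in T_b$ and $\tau\in T_{b'}$ when neither $(\sigma,b')$ nor $(\tau,b)$ is local. The neighbors of any vertex occupy distinct positions.

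A shared pair $(\sigma,b')$ that is not local has a consistent partner $\tau\in T_{b'}$. Either $\sigma\tau$ is an edge, or $(\tau,b)$ is local. A local pair $(\tau,b)$ arises in this way from at most one $\sigma$, since two such labels would collide at $b'$. Hence
$$\#\{\text{shared pairs}\}\le\frac{2s|T|}{25}+2\,\#\{\text{edges}\}.\tag{6}$$

*Edges.* Suppose there are more than $s|T|/20$ edges. Repeatedly deleting vertices of degree at most $s/20$ leaves a nonempty subgraph of minimum degree greater than $s/20$. Let $Z$ be the neighborhood of a vertex in this subgraph, and let $\tau_1,\dots,\tau_k$ be a largest pairwise inconsistent subset of $Z$.

By Proposition 2(b), two of the $\tau_i$ have fewer than $r$ common neighbors. If $k\ge60$, the neighborhoods of sixty of them cover more than $3s-1770r>2s$ vertices. This is impossible, so $k\le59$.

Every other member of $Z$ is consistent with some $\tau_i$. By Proposition 2(b), at most $\binom k2r$ members are consistent with two or more of them.

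Now consider $\tau_i$ together with the members of $Z$ that are consistent with $\tau_i$ and with no other $\tau_j$. These labels are pairwise consistent, since otherwise two of them could replace $\tau_i$ in a larger pairwise inconsistent set. They are valid, false and at distinct positions, so there are fewer than $r$ of them by Proposition 2(a). Consequently
$$\frac s{20}<|Z|\le\binom k2r+kr\le1770r,$$
which contradicts $r\le s/10^5$.

There are thus at most $s|T|/20$ edges, and (6) is at most $0.18\,s|T|\le(s-1)|T|/5$. $\blacksquare$

### E. Proof of Proposition 5

*Restricted isometry of $C$.* Let $h$ be a real vector with at most $2s$ nonzero entries, indexed by the columns of $C$. For $e=\{b<b'\}$, define:

- $w(e)$, the sum of the entries of $h$ at positions $b$ and $b'$;
- $z(e,v)$, the sum of the entries at $b$ with port $(e,v)$, minus the corresponding sum at $b'$.

Then
$$(Ch)(e,\chi,t)=\tfrac12\Big(w(e)+(-1)^t\sum_v(-1)^{\chi\cdot v}z(e,v)\Big).$$
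Parseval's identity gives
$$\|Ch\|_2^2=2^{\ell-1}\big(\|w\|_2^2+\|z\|_2^2\big).\tag{7}$$
Split $z$ into $z'$, on the ports of true labels, and $z''$, on all other ports.

Let $T=\{\sigma_1,\sigma_2,\dots\}$ be the false labels in the support of $h$, in order of decreasing $|h(\sigma_k)|$. Let $n_k$ count the ports of $\sigma_k$ that belong to a true label or to an earlier $\sigma_i$. Proposition 4, applied to initial segments, gives $\sum_{k\le j}n_k\le(s-1)j/5$ for all $j$. Summation by parts yields
$$\sum_kn_k|h(\sigma_k)|\le\frac{s-1}{5}\|h_T\|_1.$$
At each port counted in $z''$, the value $|z|$ is at least the magnitude of the first contributing entry minus the magnitudes of the later ones. Thus
$$\|z''\|_1\ge\sum_k(s-1-2n_k)|h(\sigma_k)|\ge\tfrac35(s-1)\|h_T\|_1.\tag{8}$$

Next put $g_b=h(\sigma_b^*)$, and let $z'(e)$ be the value of $z$ at the true port on $e$. Since $|g_b|+|g_{b'}|=\max\{|g_b-g_{b'}|,|g_b+g_{b'}|\}$,
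$$|g_b|+|g_{b'}|\le|z'(e)|+|w(e)|+\|h_{T_b}\|_1+\|h_{T_{b'}}\|_1.$$
Summing over $e$ and using (8), we obtain
$$(s-1)\|h\|_1\le\|z'\|_1+\|w\|_1+2(s-1)\|h_T\|_1\le\tfrac{10}3\big(\|z\|_1+\|w\|_1\big).$$
The vector $(z,w)$ has at most $\frac52s(s-1)$ nonzero entries. Cauchy–Schwarz and (7) therefore give $\|Ch\|_2^2\ge\frac{9\omega}{500s}\|h\|_2^2$. Also $\|Ch\|_2\le\sqrt\omega\,\|h\|_1\le\sqrt{2s\omega}\,\|h\|_2$. Since $u\le1.01\sqrt{2s\omega}$,
$$\frac1{11s}\|h\|_2\le\|Ch/u\|_2\le\|h\|_2.$$

*The matrices $A_i$.* The columns of $[\,\mathrm{Id}\ \ D\,]$ have unit norm, and their pairwise inner products are at most $\max\{4/a,1/\sqrt a\}$. For large $n$, Gershgorin's theorem puts the singular values of any $2s$ of these columns in $[1/2,3/2]$.

The off-diagonal block of (5) has operator norm at most $1/(132s)$. Since $\frac1{11s}-\frac1{132s}=\frac1{12s}$, inequality (1) holds with $\delta_{2s}=1-1/(12s)$.

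The two identity blocks give full row rank, and the factor $1/i$ makes the matrices distinct. For large $n$, the bounds on $M$ and on the entries follow from $M\le2a^2$ and $K\ge a^5$.

*Signal strength.* The true labels at $b$ and $b'$ have the same port on $\{b,b'\}$. Exactly one of them therefore contributes to each row $(e,\chi,t)$. So $C\mathbf 1_S=\mathbf 1$, which gives the stated intensities.

With probability tending to one, every $\|y_i\|_1$ lies in $[1,2MK^2]$. The inequalities $x-x^2/2\le\ln(1+x)\le x$ give $0\le G(z)\le z+\sqrt{z/2}$. Both quantities in (2) are then $O(MK)=O(K^{3/2})$, whereas $\gamma(\tilde X)\ge K^2$. $\blacksquare$

### F. Proof of Theorem 1

Let $\varepsilon$ be as in Fact 1. Choose $\Gamma$ so large that $8\eta\mu\le\varepsilon/4$, and put $c=\varepsilon/(40\mu)$. Neither choice depends on $s$.

Enumerating the labels and writing down (5) take time $K^{O(1)}$. So does sampling the counts to total variation error $1/(2K)$, because their means are at most $K^2$. Choose $s_0\ge\Gamma$ such that $cs_0$ exceeds these absolute exponents.

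Suppose that an algorithm as in the theorem exists for some $s\ge s_0$, $N$ and $p$. Given a uniquely satisfiable regular formula, perform the following trial.

1. Thin the valid labels at all $2s$ positions.
2. Repeat the following $r$ times. Choose a set $J$ of $s$ positions at which no label has been recorded. Form (5), sample fresh counts with the intensities of Proposition 5, and run the algorithm up to its time bound. If it returns a column of $C$, record that label. Otherwise end the trial.
3. Solve the linear system for a common extension $\Theta\in\mathcal W$ of the recorded labels. Check whether it stores a satisfying assignment.

On $\mathcal E$, every choice of $J$ gives an admissible instance. Let $\bar K=2a^5$. Conditionally on the past, each call then returns a true label with probability at least $K^{-c}-1/(2K)\ge\bar K^{-c}/2$. If all $r$ calls do so, Proposition 2(a) shows that step 3 finds the solution. By Proposition 3, a trial succeeds with probability at least
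$$\tfrac12\,\beta^{2s}\big(\bar K^{-c}/2\big)^r.$$

Each trial takes time $O(\bar K^{cs})$. Since $r\le s$ and $\bar K=O(2^{5\ell})$, independent repetition finds the solution with probability at least $1/2$ in time
$$O\big(\beta^{-2s}\bar K^{2cs}\big)=O\big(2^{(8\eta+10c)\ell s}\big)\le O\big(2^{(8\eta+10c)\mu n}\big)\le O\big(2^{\varepsilon n/2}\big),$$
where we used (4). This contradicts Fact 1. $\blacksquare$

## References

[1] E. Chunikhina, R. Raich, T. Nguyen, "Confidence-constrained joint sparsity recovery under the Poisson noise model," arXiv:1309.1193.

[2] S. Cotter, B. Rao, K. Engan, K. Kreutz-Delgado, "Sparse solutions to linear inverse problems with multiple measurement vectors," *IEEE Trans. Signal Process.*, 2005.

[3] M. Raginsky, R. Willett, Z. Harmany, R. Marcia, "Compressed sensing performance bounds under Poisson noise," arXiv:0910.5146.

[4] X. Jiang, G. Raskutti, R. Willett, "Minimax optimal rates for Poisson inverse problems with physical constraints," arXiv:1403.6532.

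[5] M. Rohban, D. Motamedvaziri, V. Saligrama, "Minimax optimal sparse signal recovery with Poisson statistics," arXiv:1501.05200.

[6] X. Hunt, P. Reynaud-Bouret, V. Rivoirard, L. Sansonnet, R. Willett, "A data-dependent weighted LASSO under Poisson noise," arXiv:1509.08892.

[7] T. Cai, A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices," *IEEE Trans. Inf. Theory*, 2014.

[8] B. Natarajan, "Sparse approximate solutions to linear systems," *SIAM J. Comput.*, 1995.

[9] D. Foster, H. Karloff, J. Thaler, "Variable selection is hard," *COLT*, 2015.

[10] A. Bhaskara, A. Suresh, M. Zadimoghaddam, "Sparse solutions to nonnegative linear systems and applications," arXiv:1501.01689.

[11] A. Gupte, V. Vaikuntanathan, "The fine-grained hardness of sparse linear regression," arXiv preprint, 2021.

[12] Y. Zhang, M. Wainwright, M. Jordan, "Lower bounds on the performance of polynomial-time algorithms for sparse linear regression," arXiv:1402.1918.

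[13] A. Gupte, N. Vafa, V. Vaikuntanathan, "Sparse linear regression and lattice problems," *TCC*, 2024.

[14] H. Lin, V. Mirrokni, D. Woodruff, "The condition-number barrier in sparse least squares," arXiv:2608.02588.

[15] Y. Ding, D. Kunisky, A. Wein, A. Bandeira, "The average-case time complexity of certifying the restricted isometry property," arXiv:2005.11270.

[16] P. Manurangsi, "Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems," *SODA*, 2020.

[17] V. Guruswami, B. Lin, X. Ren, Y. Sun, K. Wu, "Almost optimal time lower bound for approximating parameterized CSP assuming ETH," *STOC*, 2025.

[18] M. Bafna, Karthik C. S., D. Minzer, "Near optimal constant inapproximability under ETH for fundamental problems in parameterized complexity," *STOC*, 2025.

[19] E. Ben-Sasson, Y. Kaplan, S. Kopparty, O. Meir, H. Stichtenoth, "Constant rate PCPs for Circuit-SAT with sublinear query complexity," *J. ACM*, 2016.

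[20] A. Rubinstein, "Hardness of approximate nearest neighbor search," *STOC*, 2018.

[21] R. Raz, S. Safra, "A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP," *STOC*, 1997.

[22] V. Guruswami, C. Xing, "List decoding Reed–Solomon, algebraic-geometric, and Gabidulin subcodes up to the Singleton bound," *STOC*, 2013.

[23] J. Brakensiek, Y. Chen, M. Dhar, Z. Zhang, "Combinatorial bounds for list recovery via discrete Brascamp–Lieb inequalities," arXiv:2510.13775.

[24] M. Christ, J. Demmel, N. Knight, T. Scanlon, K. Yelick, "Communication lower bounds and optimal algorithms for programs that reference arrays, Part 1," arXiv preprint, 2013.

[25] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss, "Combining geometry and combinatorics: a unified approach to sparse signal recovery," *Allerton*, 2008.

[26] S. Khot, "Hardness of approximating the shortest vector problem in lattices," *J. ACM*, 2005.

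[27] R. DeVore, "Deterministic constructions of compressed sensing matrices," *J. Complexity*, 2007.

[28] C. Calabro, R. Impagliazzo, V. Kabanets, R. Paturi, "The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs," *J. Comput. Syst. Sci.*, 2008.

[29] R. Impagliazzo, R. Paturi, F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, 2001.

[30] H. Stichtenoth, *Algebraic Function Fields and Codes*, 2nd ed., Springer, 2009.
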